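# Strongly Convergent Black-Box Methods in Infinite Dimensions Cannot Be Fejér Monotone, Even up to Bounded Perturbations, but Can Be Quasi-Fejér

Claude

*Autonomous unpublished manuscript*

**Abstract:** Proximal gradient iterations are commonly made strongly convergent by a viscosity term with nonsummable weights. We ask whether adaptive parameters, momentum or superiorization could do this instead. Consider a deterministic or randomized method on a separable infinite-dimensional Hilbert space that uses finitely many values, gradients and proximal points per iteration. Suppose that it converges strongly to a minimizer of every smooth convex function that has one. We prove that it cannot be Fejér monotone on all these problems, and that it cannot always move along nonnegative combinations of negative gradients. If it adds perturbations of its own choice to such steps, their norms have an infinite sum on some problem. Conversely, we modify any Fejér monotone iteration so that it converges strongly, is quasi-Fejér with an arbitrarily small total error, and keeps all but an arbitrarily small fraction of each step. Under standard step size conditions and summable scaling errors, this yields a strongly convergent, bounded perturbation resilient proximal scaled gradient algorithm with no viscosity term.

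**Keywords:** strong convergence; Fejér monotonicity; proximal scaled gradient algorithm; superiorization; black-box method

**MSC:** 47J25; 65K05; 90C25; 90C60

## 1. Introduction

Superiorization [1] inserts summable perturbations into a convergent algorithm in order to steer it towards a preferable solution. Its basic algorithms are typically Fejér monotone, which means that no step increases the distance to any solution. In infinite dimensions, such algorithms usually guarantee only weak convergence. This paper studies how much of that structure must be given up to obtain strong convergence.

Let $H$ be a real Hilbert space, and consider

$$\min_{x\in H}\ \Phi(x):=f(x)+g(x). \tag{1}$$

Here $f$ is convex with an $L$-Lipschitz gradient, $g$ is proper, lower semicontinuous and convex, and the solution set $S$ is nonempty. For $0<\alpha<2/L$, the proximal gradient iteration

$$x_{n+1}=T_\alpha x_n,\qquad T_\alpha:=\operatorname{prox}_{\alpha g}(I-\alpha\nabla f), \tag{2}$$

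is Fejér monotone and converges weakly to a solution [2].

Failures of strong convergence have been established one recursion at a time. Genel and Lindenstrauss [3] treated averaged iterations, Baillon [4] the subgradient flow, Güler [5] the proximal point method, and Hundal [6] alternating projections; see also [7]. The recent paper [8] treats FISTA and Nesterov's method, allowing general nonnegative momentum parameters. These examples leave open whether a more elaborate rule of the same kind could succeed.

The standard remedies are anchoring and viscosity [9,10], and the projection of the initial point onto outer approximations of $S$ [11,12]. Guo and Zhao [13] combined viscosity with scaling and superiorization. Their schemes have the form

$$x_{n+1}=t_nh(\tilde x_n)+\gamma_n\tilde x_n+\lambda_n\operatorname{prox}_{\alpha_ng}\big(\tilde x_n-\alpha_nD_n\nabla f(\tilde x_n)\big)+e_n. \tag{3}$$

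Here $h$ is a contraction, $t_n,\gamma_n,\lambda_n\ge0$ have sum one, $D_n$ is a scaling operator, and $\tilde x_n$ is the point reached from $x_n$ by steering. They proved strong convergence under conditions that include $\sum t_n=\infty$ and the summability of

$$\beta_n:=\|\tilde x_n-x_n\|+\alpha_n\|(I-D_n)\nabla f(\tilde x_n)\|+\|e_n\|. \tag{4}$$

Their proof also shows that the perturbed and unperturbed sequences have the same limit. The term that provides strong convergence therefore erases the effect of superiorization on the limit.

This raises two questions. Could well-chosen parameters and summable perturbations provide strong convergence on their own? If not, can strong convergence be obtained while keeping nearly all of the steering and of the Fejér property? Halpern's necessary condition $\sum t_n=\infty$ [9] does not settle the first question. It concerns weights fixed in advance, whereas weights can be chosen adaptively [14], and steering may use any information gathered so far.

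We answer both questions for black-box methods with arbitrary memory and randomization. Table 1 lists the answers, in the terminology of Section 2.

**Table 1.** Black-box smooth convex minimization in a separable infinite-dimensional Hilbert space.

| Property required on every problem | Compatible with strong convergence to a solution on every problem? |
|---|---|
| Steps are nonnegative combinations of negative gradients | No (Theorem 1) |
| Fejér monotone, or quasi-Fejér of type II | No (Theorem 1) |
| Either of the above, up to summable perturbations chosen by the method | No (Theorem 2) |
| Quasi-Fejér of type I, with errors reported by the method | No (Theorem 2) |
| Quasi-Fejér of type I, and hence of type III | Yes (Theorems 3 and 4) |

The negative results use Hundal's curve [6], resisting oracles in the sense of Nemirovsky and Yudin [15], and local smoothing of a maximum as in [16]. We add one hidden coordinate, which lets the curve be revealed as slowly as we wish. The positive result uses checkpoints organized as in a finite-injury argument of computability theory. Its error estimate comes from the logarithmic growth of triangular truncation [17].

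Section 2 contains the definitions and auxiliary lemmas. Section 3 proves the main results, Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $a_+=\max\{a,0\}$ and $\ell_k=1+\frac12+\dots+\frac1k$. The recession cone of a nonempty closed convex set $S$ is $\operatorname{rec}S=\{d:S+td\subset S\text{ for all }t\ge0\}$.

**Definition 1.** ([18]) A sequence $\{x_n\}$ is *quasi-Fejér of type I* with respect to $S$ if there are summable $\varepsilon_n\ge0$ such that

$$\|x_{n+1}-z\|\le\|x_n-z\|+\varepsilon_n\qquad(z\in S,\ n\ge0). \tag{5}$$

It is of *type II* if the same holds with squared norms. It is of *type III* if it holds with squared norms and the errors may depend on $z$. It is *Fejér monotone* if (5) holds with $\varepsilon_n=0$.

For the negative results, $H$ is separable and infinite-dimensional, with orthonormal basis $b_0,b_1,\dots$, and $g=0$. Let $\mathcal F$ be the class of convex functions on $H$ that have a 1-Lipschitz gradient, minimum value $0$, and a minimizer of norm at most $2$. A method may use these three facts.

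**Definition 2.** A *method* starts at $x_0=0$ and draws a random seed $\xi$. In round $n=0,1,\dots$, it chooses a query $(q_n,\nu_n)\in H\times[0,\infty)$ and receives

$$p_n=\operatorname{prox}_{\nu_nf}(q_n),\qquad f(p_n),\qquad\nabla f(p_n).$$

It then outputs a point $x_{n+1}\in H$ and a number $\varepsilon_n\ge0$. All choices are measurable functions of the seed and of the answers already received.

The choice $\nu_n=0$ gives the value and gradient at $q_n$. Any finite number of queries per iteration is allowed, since a method may repeat its current point and report $\varepsilon_n=0$. Deterministic methods are those that ignore the seed.

**Definition 3.** A method is *consistent* if $\liminf_n f(x_n)=0$ almost surely for each $f\in\mathcal F$. It has *property (R)* if, for each $f\in\mathcal F$, almost surely

$$\langle x_{n+1}-x_n,d\rangle\ge-\varepsilon_n\|d\|\qquad(d\in\operatorname{rec}S,\ n\ge0). \tag{R}$$

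The next lemma shows that (R) is a weak requirement.

**Lemma 1.** *The inequality in (R) holds at step $n$ in each of the following cases:*

(i) *$\varepsilon_n=0$ and $x_n-x_{n+1}$ is a nonnegative combination of gradients of $f$;*

(ii) *$\varepsilon_n=0$ and $\sup_{z\in S}(\|x_{n+1}-z\|^2-\|x_n-z\|^2)<\infty$;*

(iii) *(5) holds at step $n$.*

*It remains valid if perturbations are applied before and after the step and their norms are added to $\varepsilon_n$.*

**Proof of Lemma 1.** Let $z\in S$, let $d\in\operatorname{rec}S$ be a unit vector, and put $z_t=z+td$. Convexity gives $\langle\nabla f(x),z_t-x\rangle\le0$ for all $x$ and all $t\ge0$. Hence $\langle\nabla f(x),d\rangle\le0$, which proves (i).

The difference of squares in (ii), evaluated at $z_t$, is a constant minus $2t\langle x_{n+1}-x_n,d\rangle$. This proves (ii). For (iii), note that $\|x_{n+1}-z_t\|-\|x_n-z_t\|\to-\langle x_{n+1}-x_n,d\rangle$ as $t\to\infty$. The last assertion follows from the Cauchy–Schwarz inequality. $\square$

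**Lemma 2.** ([13], Lemmas 1, 3 and 7; [19], Lemma 2.3) *For problem (1) and $0<\alpha\le\alpha'<2/L$, the following hold.*

(i) *$T_\alpha$ is $\frac{2+\alpha L}{4}$-averaged, and its fixed point set is $S$.*

(ii) $\|x-T_\alpha x\|\le2\|x-T_{\alpha'}x\|$ *for all $x$.*

(iii) *If $\alpha\le1/L$ and $z\in S$, then $2\alpha(\Phi(T_\alpha x)-\Phi(z))\le\|x-z\|^2-\|T_\alpha x-z\|^2$.*

We also need a polygonal version of Hundal's curve.

**Lemma 3.** *For each $m\ge1$, there are vectors $u_{-1}=0$, $u_0=b_m$, $u_1,u_2,\dots$, each a finite combination of $b_m,b_{m+1},\dots$, such that:*

(i) *$\|u_k\|\le2$ and $u_k\rightharpoonup0$;*

(ii) *$\langle u_k,u_j-u_{j-1}\rangle\ge0$ for $0\le j\le k+1$;*

(iii) *if $\langle y,u_j-u_{j-1}\rangle\ge0$ for all $j\ge0$, then $\langle y,b_i\rangle=0$ for all $i\ge m$.*

**Proof of Lemma 3.** Join the arcs $\cos t\,b_i+\sin t\,b_{i+1}$, $0\le t\le\pi/2$, for $i=m,m+1,\dots$. Divide arc $i$ into $2^{i-m+3}$ equal parts. Let $\hat u_0,\hat u_1,\dots$ be the successive nodes, and let $\vartheta_k$ be the angle between $\hat u_{k-1}$ and $\hat u_k$. Set

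$$u_k=\hat u_k\Big/\prod_{j=1}^k\cos\vartheta_j .$$

Since $\sum\vartheta_j^2=\pi^2/16<1$, each product is at least $1/2$. Each coordinate of $u_k$ is eventually zero, so (i) follows.

Let $j\ge1$, and write $\hat u_{j-1}=\cos t\,b_i+\sin t\,b_{i+1}$ with $0\le t<\pi/2$. Then $u_j-u_{j-1}$ is a positive multiple of $-\sin t\,b_i+\cos t\,b_{i+1}$. The inner product of this tangent vector with the point at angle $t'\ge t$ on the same arc is $\sin(t'-t)\ge0$. Points on later arcs have zero $b_i$-coordinate and nonnegative $b_{i+1}$-coordinate. This proves (ii) for $j\ge1$. The case $j=0$ holds because all coordinates of $u_k$ are nonnegative.

In (iii), the index $j=0$ and the nodes with $t=\pi/4$ give $0\le\langle y,b_m\rangle\le\langle y,b_{m+1}\rangle\le\cdots$. These numbers are square summable, so they vanish. $\square$

The last lemma limits how often a quasi-Fejér sequence can move substantially closer to some solution, even if that solution changes each time.

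**Lemma 4.** *Let $S\subset H$ and $o\in S$. Suppose that $x_0,\dots,x_N$ satisfy $\|x_{n+1}-z\|\le\|x_n-z\|+\zeta_n$ for all $z\in S$, where $\zeta_n\ge0$. Let $\rho\ge\|x_0-o\|+\sum_{n<N}\zeta_n$, and put*

$$\Delta(p,q)=\sup_{z\in S}\big(\|x_p-z\|-\|x_q-z\|\big)_+ .$$

*If $0\le p_1<q_1\le p_2<\dots\le p_K<q_K\le N$, then*

$$\sum_{k=1}^K\frac{\Delta(p_k,q_k)}{k\ell_k}\le33\rho. \tag{6}$$

**Proof of Lemma 4.** We may assume that $o=0$ and $\rho>0$. Then $\|x_n\|\le\rho$ and $\bar\zeta_n:=\sum_{j=n}^{N-1}\zeta_j\le\rho$.

**Step 1.** We linearize the distances. In $H\times\mathbb R^2$, put

$$X_n=\Big(-2x_n,\ \frac{\|x_n\|^2}{\rho},\ 2\bar\zeta_n\Big),\qquad Y(z)=\Big(\frac z{\|z\|+\rho},\ \frac\rho{\|z\|+\rho},\ 1\Big).$$

Then $\|X_n\|\le3\rho$ and $\|Y(z)\|\le\sqrt2$. For $p<q$ and $z\in S$, write $\Delta=\|x_p-z\|-\|x_q-z\|$. We have

$$\langle X_p-X_q,Y(z)\rangle=\Delta\,\frac{\|x_p-z\|+\|x_q-z\|}{\|z\|+\rho}+2(\bar\zeta_p-\bar\zeta_q)\ge0, \tag{7}$$

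because the fraction lies in $[0,2]$ and $\Delta\ge-(\bar\zeta_p-\bar\zeta_q)$.

If $\Delta\ge0$, the bounds $\Delta\le2\rho$ and $\Delta\le\|x_p-z\|$ give

$$\Delta(\|z\|+\rho)\le\Delta(\|x_p-z\|+2\rho)\le4\rho\|x_p-z\|.$$

Together with (7), this yields, for either sign of $\Delta$,

$$\Delta_+^2\le4\rho\,\langle X_p-X_q,Y(z)\rangle. \tag{8}$$

**Step 2.** We bound the partial sums. Choose any $z_1,\dots,z_K\in S$, let $\Delta_k=(\|x_{p_k}-z_k\|-\|x_{q_k}-z_k\|)_+$, and fix $J\le K$. Define

$$P_k=\begin{cases}X_{p_1},&1-J\le k\le0,\\X_{p_k},&1\le k\le J,\\X_{q_J},&J<k\le2J,\end{cases}$$

and let $P_k=0$ for all other integers $k$. Put $(WP)_k=\sum_{r=1}^J(P_{k-r}-P_{k+r})/r$.

The convolution operator $W$ has norm at most $4$ on square summable vector sequences. This follows from Parseval's identity and the classical bound $|\sum_{r=1}^J\sin(rt)/r|<2$ for real $t$ [20].

For $1\le k,r\le J$, inequalities (7) and (8) give $\langle P_{k-r}-P_{k+r},Y(z_k)\rangle\ge\Delta_k^2/(4\rho)$. Consequently,

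$$\frac{\ell_J}{4\rho}\sum_{k=1}^J\Delta_k^2\le\sum_{k=1}^J\langle(WP)_k,Y(z_k)\rangle\le4\cdot3\rho\sqrt{3J}\cdot\sqrt{2J}.$$

Since $48\sqrt6<121$, the Cauchy–Schwarz inequality gives

$$\sum_{k=1}^J\Delta_k\le\frac{11\rho J}{\sqrt{\ell_J}}\le11\rho\sum_{k=1}^J\ell_k^{-1/2}.$$

**Step 3.** The weights $1/(k\ell_k)$ decrease, so summation by parts yields

$$\sum_{k=1}^K\frac{\Delta_k}{k\ell_k}\le11\rho\sum_{k=1}^\infty\frac1{k\ell_k^{3/2}}\le11\rho\Big(1+\int_1^\infty t^{-3/2}\,dt\Big)=33\rho.$$

Taking the supremum over each $z_k$ proves (6). $\square$

## 3. The Convergence Analysis and the Role of Perturbations

We first construct the test problems and prove the negative results, for exact methods and then for perturbed ones. We then present the new algorithm and prove its perturbation resilience. In Sections 3.1–3.3, $H$ is separable and infinite-dimensional. In Sections 3.4 and 3.5, it is any real Hilbert space.

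### 3.1. A Family of Test Problems

Let $\sigma=(\sigma_j)_{j\ge1}$ be independent fair bits, independent of the seed $\xi$. The number $\theta(\sigma)=\sum_j\sigma_j2^{-j-1}$ is uniformly distributed on $[0,1/2]$. Define the slabs

$$I_j(\sigma)=\Big\{x:\ 0\le\langle x,b_0\rangle-\sum_{i\le j}\sigma_i2^{-i-1}\le2^{-j-1}\Big\}.$$

Their intersection is the hyperplane $\langle x,b_0\rangle=\theta(\sigma)$.

A *list* $\mathcal G$ is a finite or countable family of pairs $(C,a)$ with the following properties:

- Each $C$ is closed and convex, and $C+\mathbb Rb_0=C$.
- The sets $C$ have a common point of norm at most $1$.
- The *weights* $a$ lie in $(0,1]$, and only finitely many exceed any given positive number.

Given $\mathcal G$ and $\sigma$, put

$$F(x)=\sup\Big\{a\operatorname{dist}(x,C)^2:\ (C,a)\in\mathcal G\cup\{(I_j(\sigma),2^{-j}):j\ge1\}\Big\},$$

$$f_{\mathcal G,\sigma}(x)=\min_{v\in H}\Big\{F(v)+\tfrac12\|x-v\|^2\Big\}. \tag{9}$$

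The function $F$ is convex and continuous. Its Moreau envelope (9) is convex, has a 1-Lipschitz gradient, and has the same minimum and minimizers as $F$ [2]. The solution set $S$ is the intersection of the sets of $\mathcal G$ with the hyperplane above. Hence $f_{\mathcal G,\sigma}\in\mathcal F$.

For a query $(q,\nu)$, let $v=\operatorname{prox}_{(1+\nu)F}(q)$. The answer for $f=f_{\mathcal G,\sigma}$ is

$$p=\frac{q+\nu v}{1+\nu},\qquad f(p)=F(v)+\tfrac12\|p-v\|^2,\qquad\nabla f(p)=p-v. \tag{10}$$

Changing the bits after the $J$th changes $F(x)$ by at most $2^{-J}(\|x\|+1)^2$. By strong convexity of the proximal subproblem, the answer is therefore continuous in $(q,\nu,\sigma)$.

We call the run of a method on $f_{\mathcal G,\sigma}$ its *run on $\mathcal G$*. It is a measurable function of $(\xi,\sigma)$, and probabilities for such runs refer to this pair. By Fubini's theorem, a measurable property that holds almost surely for each $f\in\mathcal F$ also holds almost surely for the run on $\mathcal G$.

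**Lemma 5.** *Fix a method, a list $\mathcal G$, an integer $n\ge0$ and $\delta>0$. There are $a_*>0$ and an event of probability at least $1-\delta$ on which the following holds. For every list $\mathcal G'$ that differs from $\mathcal G$ only in pairs of weight at most $a_*$, the runs on $\mathcal G$ and $\mathcal G'$ have the same first $n$ rounds.*

**Proof of Lemma 5.**

**Step 1.** Small terms do not affect an answer. Every set under consideration meets the closed unit ball, so a term of weight at most $a$ is bounded by $a(\|x\|+1)^2$. Suppose that the point $v$ in (10) satisfies

$$F(v)>a(\|v\|+1)^2. \tag{11}$$

Then adding or deleting terms of weight at most $a$ leaves $F$ unchanged near $v$. Thus $v$ remains a local minimizer, and hence the minimizer, of the proximal subproblem. The answer (10) does not change.

**Step 2.** Almost surely, no query point lies in $S$. Since $0\le F\le\operatorname{dist}(\cdot,S)^2$, we have $\partial F=\{0\}$ on $S$. Therefore $q\notin S$ implies $v\notin S$, that is, $F(v)>0$.

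Fix $\xi$, and suppose that $q_k$ is the first query point in $S$. By Step 1, deleting all slabs with $j>J$ leaves the earlier answers unchanged when $J$ is large. It therefore leaves $q_k$ unchanged.

The truncated function depends only on $\sigma_1,\dots,\sigma_J$. There are countably many finite strings of bits, so all runs on truncated functions together contain countably many queries. Hence $\theta(\sigma)=\langle q_k,b_0\rangle$ lies in a countable set that does not depend on $\sigma$. This has probability zero, and Fubini's theorem proves the claim.

**Step 3.** Let $v_k$ be the point $v$ of round $k$. By Step 2, almost surely $F(v_k)>0$ for all $k<n$. Choose $a_*$ so that, with probability at least $1-\delta$, all these points satisfy (11) with $a=a_*$. Step 1 and induction on the round complete the proof. $\square$

We now reveal the polygon of Lemma 3 one side at a time. For $m\ge1$ and $r>0$, put

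$$c=-rb_m,\qquad C_k=\{x:\ \langle x-c,u_j-u_{j-1}\rangle\ge0\text{ for }0\le j\le k\}. \tag{12}$$

Each $C_k$ contains $c$ and involves only finitely many coordinates, all of index at least $m$.

**Lemma 6.** *Fix a consistent method. Let $\mathcal G_0$ be a finite list whose sets involve only the coordinates $1,\dots,m-1$. Suppose that they have a common point $c_0\in\operatorname{span}\{b_1,\dots,b_{m-1}\}$ with $\|c_0\|^2+r^2\le1$. Let $n_0\ge0$ and $a,\delta\in(0,1]$.*

*Then there are weights $a\ge a_1>a_2>\cdots\to0$ and integers $n_0<n_1<\cdots$ with the following property. Put $\mathcal G_k=\mathcal G_0\cup\{(C_j,a_j):1\le j\le k\}$ and $\mathcal G_\infty=\bigcup_k\mathcal G_k$. With probability at least $1-\delta$, the run on $\mathcal G_\infty$ satisfies, for all $k\ge1$:*

(i) *its first $n_k$ rounds are those of the run on $\mathcal G_k$;*

(ii) *$\langle x_{n'}-c,u_k-u_{k-1}\rangle\ge-r2^{-k-2}$ for some $n'\in(n_{k-1},n_k]$.*

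*If the method also has property (R), then almost surely on this event,*

$$\langle x_n-c,u_{k-1}\rangle+2\sum_{j=n_0}^{n-1}\varepsilon_j\ \ge\ \langle x_{n_0},b_m\rangle+\frac{3r}4\qquad(k\ge1,\ n_{k-1}\le n\le n_k). \tag{13}$$

**Proof of Lemma 6.** All the sets contain $c_0+c$, so the families above are lists.

**Step 1.** We choose the weights and times. Set $a_1=a$, and suppose that $\mathcal G_k$ and $n_{k-1}$ have been chosen. By (9) and consistency, the run on $\mathcal G_k$ satisfies $\liminf_n\operatorname{dist}(x_n,C_k)=0$ almost surely. Hence we can choose $n_k$ so that this run satisfies (ii) with probability at least $1-\delta2^{-k-1}$.

Apply Lemma 5 to $\mathcal G_k$, $n_k$ and $\delta2^{-k-1}$, and set $a_{k+1}=\min\{a_*,a_k/2\}$. The final list $\mathcal G_\infty$ differs from $\mathcal G_k$ only in pairs of weight at most $a_{k+1}$. The exceptional probabilities sum to at most $\delta$, which proves (i) and (ii).

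**Step 2.** We prove (13). Put

$$V_k(n)=\langle x_n-c,u_k\rangle+2\sum_{j=n_0}^{n-1}\varepsilon_j.$$

By Lemma 3(ii), both $u_{k-1}$ and $u_k$ lie in the recession cone of the solution set for $\mathcal G_k$. Apply (R) to the run on $\mathcal G_k$, and use (i) and $\|u_j\|\le2$. It follows that $V_{k-1}$ and $V_k$ are nondecreasing on $[n_{k-1},n_k]$. With $n'$ as in (ii),

$$V_k(n_k)\ge V_k(n')\ge V_{k-1}(n')-r2^{-k-2}\ge V_{k-1}(n_{k-1})-r2^{-k-2}.$$

The losses sum to $r/4$, and $V_0(n_0)=\langle x_{n_0},b_m\rangle+r$. Since $V_{k-1}(n)\ge V_{k-1}(n_{k-1})$ on $[n_{k-1},n_k]$, we obtain (13). $\square$

### 3.2. The Exact Methods

**Theorem 1.** *Let $H$ be separable and infinite-dimensional, and let a consistent method have property (R) with $\varepsilon_n\equiv0$. For each $\delta\in(0,1)$, there is $f\in\mathcal F$ with a unique minimizer such that, with probability at least $1-\delta$, no subsequence of $\{x_n\}$ converges strongly.*

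By Lemma 1, this applies to every consistent method that, on all of $\mathcal F$, is Fejér monotone, is quasi-Fejér of type II, or moves along nonnegative combinations of negative gradients. For a deterministic method, the conclusion holds with certainty.

**Proof of Theorem 1.** Apply Lemma 6 with $\mathcal G_0$ empty, $c_0=0$, $m=r=a=1$ and $n_0=0$. By Fubini's theorem, we can fix $\sigma$ so that (13) holds with probability at least $1-\delta$ over the seed. Let $f=f_{\mathcal G_\infty,\sigma}$. By Lemma 3(iii), its only minimizer is $z^*=c+\theta(\sigma)b_0$.

On this event, there are indices $k(n)\to\infty$ with $\langle x_n-c,u_{k(n)}\rangle\ge3/4$ for all $n$. Along a strongly convergent subsequence, the left side would tend to zero by Lemma 3(i). $\square$

**Remark 1.** Distant solutions are not essential for the Fejér statement. The conclusion of Theorem 1 also holds for a consistent method that is Fejér monotone only with respect to solutions of norm at most $4$.

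Indeed, $z^*+u_{k-1}$ and $z^*+u_k$ are such solutions for $\mathcal G_k$. In Step 2 of the proof of Lemma 6, replace $V_k(n)$ by

$$\tfrac12\big(\|u_k\|^2-\|x_n-z^*-u_k\|^2\big)=\langle x_n-c,u_k\rangle-\tfrac12\|x_n-z^*\|^2 .$$

The monotonicity and the losses are the same, and the initial value is $(1-\theta^2)/2\ge3/8$. Thus $\langle x_n-c,u_{k(n)}\rangle\ge1/8$ for all $n$.

### 3.3. The Perturbed Methods

A single perturbation can take a method to the center of one polygon. To exclude all summable perturbations, we wait until the method has paid for leaving the polygon and then start another one.

**Theorem 2.** *Let $H$ be separable and infinite-dimensional. Suppose that a method has property (R) and that, for each $f\in\mathcal F$, its iterates almost surely converge strongly to a minimizer. Then there is $f\in\mathcal F$ for which $\sum_n\varepsilon_n=\infty$ almost surely.*

**Proof of Theorem 2.** The method is consistent. For $i\ge1$, put $r_i=1/(2i)$ and $\delta_i=2^{-i}$, so that $\sum r_i^2<1$ and $\sum r_i=\infty$.

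We construct increasing finite lists $\mathcal G^i$, increasing times $N_i$, and bounds $a^i>0$ for all weights added from stage $i$ onwards. The sets of $\mathcal G^i$ will involve finitely many coordinates and contain $-\sum_{j<i}r_jb_{m_j}$, where $m_1<m_2<\cdots$. Begin with $\mathcal G^1$ empty, $N_1=0$ and $a^1=1$. Stage $i$ consists of Steps 1–3.

**Step 1.** We select unused coordinates. For the run on $\mathcal G^i$, we have $\langle x_{N_i},b_m\rangle\to0$ as $m\to\infty$. Choose $m_i\ge1$ larger than all earlier $m_j$ and all coordinates used in $\mathcal G^i$, so that

$$|\langle x_{N_i},b_{m_i}\rangle|\le r_i/4 \tag{14}$$

with probability at least $1-\delta_i$. By Lemma 5, we can decrease $a^i$ so that (14) holds with probability at least $1-2\delta_i$ on every list that extends $\mathcal G^i$ by weights at most $a^i$.

**Step 2.** We obtain a lower bound for a finite block of errors. Apply Lemma 6 with $\mathcal G_0=\mathcal G^i$, $m=m_i$, $r=r_i$, $n_0=N_i$, $a=a^i$ and $\delta=\delta_i$. Call the resulting list $\mathcal G^i_\infty$. With probability at least $1-3\delta_i$, its run satisfies

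$$2\sum_{j=N_i}^{n_k-1}\varepsilon_j\ge\frac{r_i}2-\langle x_{n_k}-c,u_{k-1}\rangle\qquad(k\ge1).$$

This run converges strongly almost surely, so the last inner product tends to zero almost surely. Taking $N_{i+1}=n_k$ for a sufficiently large $k$, we get

$$\sum_{j=N_i}^{N_{i+1}-1}\varepsilon_j\ge\frac{r_i}8 \tag{15}$$

with probability at least $1-4\delta_i$.

**Step 3.** We keep only a finite part of this polygon. Apply Lemma 5 to $\mathcal G^i_\infty$, $N_{i+1}$ and $\delta_i$, obtaining $a_*$. Let $\mathcal G^{i+1}$ consist of $\mathcal G^i$ and the pairs of $\mathcal G^i_\infty$ with weight greater than $a_*$. Set $a^{i+1}=\min\{a_*,a^i/2\}$.

**Step 4.** We pass to the limit. Put $\mathcal G=\bigcup_i\mathcal G^i$. Different stages use disjoint sets of coordinates, so all sets of $\mathcal G$ contain $-\sum_ir_ib_{m_i}$, whose norm is less than $1$. Each stage adds finitely many pairs, and $a^i\to0$. Hence $\mathcal G$ is a list.

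By Step 3, $\mathcal G$ and $\mathcal G^i_\infty$ differ only in pairs of weight at most the number $a_*$ chosen there. The run on $\mathcal G$ therefore satisfies (15) with probability at least $1-5\delta_i$. By the Borel–Cantelli lemma, (15) holds almost surely for all large $i$, and so $\sum\varepsilon_n=\infty$ almost surely. Fubini's theorem gives a fixed $\sigma$ for which this holds for almost every seed. Take $f=f_{\mathcal G,\sigma}$. $\square$

This answers the first question of the Introduction.

**Corollary 1.** *Let $H$ be as in Theorem 2, let $g=0$, and fix a contraction $h$. Let a method generate (3), choosing $t_n,\gamma_n,\lambda_n$, $\alpha_n>0$, $D_n$, $\tilde x_n$ and $e_n$ by any rule allowed in Definition 2. Suppose that, for each $f\in\mathcal F$, almost surely the numbers (4) are summable and $\{x_n\}$ converges strongly to a minimizer. Then there is $f\in\mathcal F$ for which $\sum t_n=\infty$ almost surely.*

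**Proof of Corollary 1.** The step $x_{n+1}-x_n$ differs from $-\lambda_n\alpha_n\nabla f(\tilde x_n)$ by a vector of norm at most

$$\varepsilon_n:=\beta_n+t_n\|h(\tilde x_n)-\tilde x_n\|.$$

The method can report this number, and then it has property (R) by Lemma 1. The sequence $\{\tilde x_n\}$ converges, so $\|h(\tilde x_n)-\tilde x_n\|$ is bounded. The claim follows from Theorem 2. $\square$

### 3.4. A Strongly Convergent Quasi-Fejér Algorithm

Suppose that a basic algorithm, applied at $x_n$, proposes a point $w_n$. We keep one earlier iterate as a checkpoint for each distance scale $2^{-i}$. When the proposal is far from a checkpoint, we move it slightly back towards that checkpoint.

---

**Algorithm 1: Checkpoint Version of a Basic Algorithm**

Choose $x_0\in H$, $\kappa\in(0,1]$, and nondecreasing positive integers $M_n\to\infty$. Set $s_i=0$ and $k_i=0$ for all $i\ge1$. For $n=0,1,\dots$:

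1. Obtain the proposal $w_n$ at $x_n$.
2. Find the least $i\le M_n$ with $\|w_n-x_{s_i}\|\ge2^{-i}$.
3. If there is no such $i$, set $x_{n+1}=w_n$.
4. Otherwise, say that step $n$ has *level* $i$. Increase $k_i$ by one, and set
$$\tau=\frac{\kappa\,2^{-i-8}}{k_i\,\ell_{k_i}},\qquad x_{n+1}=(1-\tau)w_n+\tau x_{s_i}.$$
Then set $s_j=n+1$ for all $j\ge i$.

---

Only $M_n$ checkpoints have to be stored, since $s_j=s_{M_n}$ for $j>M_n$. The sequence $M_n$ may grow arbitrarily slowly.

**Theorem 3.** *Let $S$ be a nonempty subset of a real Hilbert space. Suppose that the proposals in Algorithm 1 satisfy*

$$\|w_n-z\|\le\|x_n-z\|+\beta_n\qquad(z\in S), \tag{16}$$

*where $\beta_n\ge0$ and $B:=\sum\beta_n<\infty$. Then the following hold.*

(i) *There are numbers $\eta_n\ge0$, independent of $z$, such that*

$$\|x_{n+1}-z\|\le\|w_n-z\|+\eta_n\quad(z\in S),\qquad\sum_n\eta_n\le\kappa\big(\operatorname{dist}(x_0,S)+B\big). \tag{17}$$

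*In particular, $\{x_n\}$ is quasi-Fejér of type I.*

(ii) *The sequences $\{x_n\}$ and $\{w_n\}$ converge strongly to the same point.*

(iii) *There are coefficients $\omega_{k,n}\in[1-\kappa,1]$ such that*

$$x_n=x_0+\sum_{k<n}\omega_{k,n}(w_k-x_k). \tag{18}$$

**Proof of Theorem 3.** To a step $n$ of level $i$, associate the interval $[s,n+1]$, where $s$ is the value of $s_i$ before that step. For a fixed level, these intervals meet at most at their endpoints.

**Step 1.** We prove (i). Put $\eta_n=\sup_{z\in S}(\|x_{n+1}-z\|-\|w_n-z\|)_+$. This number is at most $\|x_{n+1}-w_n\|$, and it vanishes at steps without a level.

Fix $N$ and $o\in S$, and put $E_N=\sum_{n<N}\eta_n$. Lemma 4 applies to $x_0,\dots,x_N$ with $\zeta_n=\beta_n+\eta_n$ and $\rho=\|x_0-o\|+B+E_N$. At a step with interval $[s,n+1]$, convexity of the norm gives

$$(1-\tau)\big(\|x_{n+1}-z\|-\|w_n-z\|\big)\le\tau\big(\|x_s-z\|-\|x_{n+1}-z\|\big).$$

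Thus $\eta_n\le2\tau\Delta(s,n+1)$. Applying (6) to each level separately, we obtain

$$E_N\le\sum_{i\ge1}2\kappa\,2^{-i-8}\cdot33\rho\le\frac\kappa2\big(\|x_0-o\|+B+E_N\big).$$

Hence $E_N\le\kappa(\|x_0-o\|+B)$. Letting $N\to\infty$ and taking the infimum over $o$ gives (17).

**Step 2.** Each level occurs finitely often. Fix $z\in S$. By (16) and (17), the nonnegative sequence

$$\|x_0-z\|,\ \|w_0-z\|,\ \|x_1-z\|,\ \|w_1-z\|,\ \dots$$

has summable increases. It is therefore bounded and of finite total variation. The sequence of its squares then has a finite total variation $V$.

At a step of level $i$ with interval $[s,n+1]$,

$$\tau(1-\tau)\|w_n-x_s\|^2=(1-\tau)\big(\|w_n-z\|^2-\|x_{n+1}-z\|^2\big)+\tau\big(\|x_s-z\|^2-\|x_{n+1}-z\|^2\big).$$

The left side is at least $4^{-i}\tau/2$. The right side is at most the variation of the squares between $x_s$ and $x_{n+1}$. Hence the numbers $\tau$ used at level $i$ have sum at most $2\cdot4^iV$. Since $\sum_k1/(k\ell_k)=\infty$, there are only finitely many of them.

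**Step 3.** We prove (ii). Fix $i$. For all large $n$, we have $M_n\ge i$, and step $n$ has no level $\le i$. Then $s_i$ stays constant and $\|w_n-x_{s_i}\|<2^{-i}$. Since $i$ is arbitrary, $\{w_n\}$ is a Cauchy sequence.

By Step 2, either finitely many steps have a level, or their coefficients $\tau$ tend to zero. All iterates and proposals are bounded, so $\|x_{n+1}-w_n\|\to0$.

**Step 4.** We prove (iii). Give the term $w_n-x_n$ the initial coefficient $1$. At a step of level $i$ with interval $[s,n+1]$, multiply the coefficients of the terms $s,\dots,n$ by $1-\tau$.

The steps $s,\dots,n-1$ have no level or a level greater than $i$, so they use only checkpoints with index at least $s$. They have therefore not changed any coefficient with $k<s$. By induction, $w_n-x_s$ is the weighted sum of the terms $s,\dots,n$ before the multiplication. Since $x_{n+1}=x_s+(1-\tau)(w_n-x_s)$, identity (18) is preserved.

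After this step, $s_i>n$. Hence each coefficient is reduced at most once at each level, and it remains at least $\prod_i(1-\kappa2^{-i-8})\ge1-\kappa$. $\square$

For comparison, the anchored iteration $x_{n+1}=t_nx_0+(1-t_n)w_n$ has the form (18) with $\omega_{k,n}=\prod_{j=k}^{n-1}(1-t_j)$. When $\sum t_n=\infty$, each of these coefficients tends to zero.

### 3.5. Bounded Perturbation Resilience

We now take as the proposal the step (3) with its viscosity term removed:

$$w_n=(1-\lambda_n)\tilde x_n+\lambda_n\operatorname{prox}_{\alpha_ng}\big(\tilde x_n-\alpha_nD_n\nabla f(\tilde x_n)\big)+e_n. \tag{19}$$

A superiorized version is obtained by producing $\tilde x_n$ from $x_n$ with summable nonascending steps for a secondary criterion.

**Theorem 4.** *Consider problem (1) in a real Hilbert space, with $S\ne\emptyset$. Run Algorithm 1 with the proposals (19). Assume that:*

(a) *$0<\alpha\le\alpha_n<2/L$ and $\lambda_n\in[0,1]$;*

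(b) *$\sum\mu_n=\infty$, where $\mu_n=\lambda_n\big(\frac4{2+\alpha_nL}-\lambda_n\big)$;*

(c) *the numbers $\beta_n$ in (4) are summable along the run.*

*Then $\{x_n\}$ converges strongly to a point of $S$, and (16)–(18) hold. In the unperturbed case $w_n=T_\alpha x_n$ with $\alpha\le1/L$, we also have*

$$\sum_{n\ge0}\big(\Phi(w_n)-\min\Phi\big)\le\frac{(1+\kappa)^2\operatorname{dist}(x_0,S)^2}{2\alpha}. \tag{20}$$

**Proof of Theorem 4.** Put $U_n=(1-\lambda_n)I+\lambda_nT_{\alpha_n}$. By Lemma 2(i), $U_n$ is nonexpansive and

$$\|U_nx-z\|^2\le\|x-z\|^2-\mu_n\|x-T_{\alpha_n}x\|^2\qquad(z\in S).$$

The proximal operator is nonexpansive as well, so $\|w_n-U_nx_n\|\le\beta_n$. Thus (16) holds, and Theorem 3 gives (17), (18) and a strong limit $x^*$.

Fix $z\in S$. Since the iterates are bounded, there is a constant $C$ with

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\mu_n\|x_n-T_{\alpha_n}x_n\|^2+C(\beta_n+\eta_n).$$

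Summing and using (b), we get $\liminf_n\|x_n-T_{\alpha_n}x_n\|=0$. Lemma 2(ii) and the continuity of $T_\alpha$ give $x^*=T_\alpha x^*$, so $x^*\in S$.

For (20), let $z$ be the projection of $x_0$ onto $S$. Put $\bar\eta_n=\sum_{k\ge n}\eta_k$ and $\varphi_n=\|x_n-z\|+\bar\eta_n$. Then $\varphi_{n+1}\le\|w_n-z\|+\bar\eta_n$ and $\|w_n-z\|\le\|x_n-z\|$. By Lemma 2(iii),

$$2\alpha\big(\Phi(w_n)-\min\Phi\big)\le\|x_n-z\|^2-\|w_n-z\|^2\le\varphi_n^2-\varphi_{n+1}^2 .$$

Summing and using $\varphi_0\le(1+\kappa)\operatorname{dist}(x_0,S)$ proves (20). $\square$

By (20), the best of the first $n$ proposals satisfies the classical $O(1/n)$ bound for (2), up to the factor $(1+\kappa)^2$.

**Remark 2.** With $w_n=x_n-\nabla f(x_n)$, Algorithm 1 is a deterministic method that is strongly convergent and quasi-Fejér of type I on all of $\mathcal F$. This does not contradict Theorem 2, because $\eta_n$ depends on the unknown set $S$. The two results together show that these errors are summable on every problem, although no method can report upper bounds for them that are valid and summable on every problem.

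## 4. Examples

Both examples are worked out exactly.

**Example 1.** Let $H$ be separable and infinite-dimensional, and consider

$$x_{n+1}=x_n+\chi_n(x_n-x_{n-1})-\alpha_n\nabla f(y_n),\qquad x_{-1}=x_0=0,$$

where $\chi_n,\alpha_n\ge0$ and $y_n$ are chosen by any rule allowed in Definition 2. This includes:

- gradient descent with backtracking, Polyak or Barzilai–Borwein steps;
- the heavy ball method and Nesterov's method, with or without resetting the momentum;
- the extragradient method;
- the proximal point method with adaptive step sizes.

By induction, every step is a nonnegative combination of negative gradients. The same is true for the sequence of Cesàro means. By Theorem 1, each such rule is either inconsistent or fails to converge strongly on some problem with a unique minimizer. By Theorem 2, strong convergence on all of $\mathcal F$ cannot be restored by summable computed deviations of the steps from such combinations.

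**Example 2.** Consider the $l^1$–$l^2$ problem

$$\min_{x\in\mathbb R^2}\ |x^1|+|x^2|+\tfrac12(x^1+x^2-2)^2,$$

whose solution set is the segment from $(1,0)$ to $(0,1)$. Let the secondary criterion $\phi(x)$ be the second coordinate of $x$. Start at $x_0=(\frac12,\frac12)$, and make a single steering step to $\tilde x_0=(1,0)$. This lowers $\phi$ from $\frac12$ to $0$ without increasing $\Phi$. Take $D_n=I$ and $e_n=0$.

With $h(x)=x/3$ and parameters satisfying the hypotheses of [13], iteration (3) converges to the minimum-norm solution $(\frac12,\frac12)$. The improvement is lost.

Algorithm 1 with the proposals (19) has $w_0=(1,0)$ and stays in $S$, so $w_n=x_n$ for $n\ge1$. By (18), its limit is $x_0+\omega(\frac12,-\frac12)$ for some $\omega\in[1-\kappa,1]$. The limiting value of $\phi$ is at most $\kappa/2$.

## 5. Conclusions

In a separable infinite-dimensional Hilbert space, no black-box method converges strongly on all solvable smooth convex problems by means of Fejér steps or nonnegative combinations of negative gradients. Summable perturbations chosen by the method do not change this. In particular, superiorization cannot replace the viscosity term of the multi-parameter proximal scaled gradient algorithm. On the other hand, it is enough to take back an arbitrarily small fraction of each past step, and this preserves quasi-Fejér monotonicity and bounded perturbation resilience.

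The negative results assume their hypotheses on the whole class $\mathcal F$, including problems with many solutions, and the hard function depends on the method. They do not exclude strong convergence on structured subclasses. For Algorithm 1, we prove the objective bound (20) but no rate of convergence in norm.
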